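# Stochastic Submodular Maximization with Performance-Dependent Item Costs by a Single Backward Sweep

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the approximation theorem of Fukunaga, Konishi, Fujita, and Kawarabayashi (2019) for stochastic submodular maximization with performance-dependent item costs. In this problem, the random state of an item determines both its cost and its contribution to a monotone lattice-submodular objective, and items are chosen adaptively within a budget. The theorem provides, in pseudo-polynomial time, a policy that attains $(1-1/\sqrt[4]{e}-o(1))/2\approx 0.110$ times the value of the best adaptive policy. We obtain the ratio $1/6-\epsilon$ in polynomial time by sweeping once over the budget with a threshold rule. The analysis needs only diminishing returns, independence, and linearity of expectation.

## 1 Introduction

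In stochastic submodular maximization with performance-dependent costs, items are chosen one at a time, and each reveals a random state when it is chosen. A better state adds more to the objective but also consumes more of a common budget. Fukunaga et al. (2019) introduced the problem to model recommendation and batch-mode active learning. Their main theorem, stated in their abstract and Corollary 1, is that a pseudo-polynomial time algorithm attains $(1-1/\sqrt[4]{e}-o(1))/2$ times the expected value of any adaptive policy.

Our purpose is to prove this guarantee by elementary means. The original proof has four ingredients: a time-indexed relaxation, the stochastic continuous greedy algorithm, a theory of contention resolution on the integer lattice based on the FKG inequality, and a monotone contention resolution scheme for the relaxation. We analyze a different algorithm, which needs none of them.

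The algorithm regards the budget as time and scans it from the end to the beginning. It schedules an item as soon as the item's expected marginal gain is at least the expected weight of the scheduled items that it would block. That gain becomes the item's weight. The policy then runs the schedule forward and skips every item for which it is late. If $W$ is the total weight, the policy earns at least $W/2$, and no policy earns more than $3W$.

The direction of the sweep is what removes the FKG inequality. The gain of an item is measured against the items that come *after* it in the schedule. Whether the item is skipped depends on those that come *before* it. The two are therefore independent.

Our contributions are the following.

- We prove the theorem of Fukunaga et al. in its full generality, with the ratio $1/6$, from three short lemmas. Like the original analysis, this argument assumes that expectations of the objective can be evaluated exactly.
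- We remove that assumption and make the running time polynomial, losing only an arbitrarily small $\epsilon$ in the ratio. This step uses Hoeffding's inequality, the only outside result we rely on.

Section 2 discusses earlier work, and Section 3 defines the problem. Section 4 constructs the schedule. Section 5 turns it into a policy and proves the guarantee. Section 6 concludes.

## 2 Related Work

For linear objectives, the problem is a correlated stochastic knapsack problem. Gupta et al. (2011) obtained the ratio $1/8$ for it and Ma (2014) obtained $1/2-\epsilon$, both by rounding time-indexed linear programs. Fukunaga et al. (2019) combined the former program with the stochastic continuous greedy algorithm of Asadpour and Nazerzadeh (2016). They noted that their algorithm can be made polynomial by giving up a further constant factor.

The later proofs that we know also combine continuous greedy with contention resolution. Tang (2021) added a state-independent constraint, and Tang (2022) studied a variant in which an item may be rejected after its state is seen. Yang et al. (2022) adapted Ma's program and obtained $(1-1/\sqrt e)/2\approx 0.197$ in pseudo-polynomial time. They also allow a partition matroid constraint and items that may overflow the budget. Their ratio is better than ours and their model is broader. Their proof uses the continuous greedy and contention resolution theorems of Fukunaga et al., together with a new rounding scheme.

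Our method comes from deterministic scheduling. Pushing intervals onto a stack in one pass and selecting among them in the opposite order is due to Berman and DasGupta (2000) and Bar-Noy et al. (2001). Rules that compare a submodular marginal gain with the weight of conflicting elements appear in the streaming algorithms of Chakrabarti and Kale (2015) and Levin and Wajc (2021). The closest work is that of Chekuri and Quanrud (2023), whose stack algorithm gives the ratio $1/4$ for monotone submodular maximization over disjoint deterministic intervals. Our algorithm and its two charging arguments are stochastic counterparts of theirs.

We borrow two further ideas. Comparing an adaptive policy with an independent copy of the states is standard in work on adaptivity gaps (Asadpour and Nazerzadeh 2016; Bradac, Singla, and Zuzic 2019). Inequality (7) below is the capacity constraint of Ma (2014). What we add is the expected price of an interval of random length, and the observation that a backward sweep makes gains independent of skipping. All the borrowed steps are proved here.

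## 3 Setting

We follow the notation of Fukunaga et al. Write $[m]=\{0,1,\dots,m\}$. Let $I$ be a set of $n$ items, and let $\chi_i$ be the unit vector of $i\in I$. On $[B]^I$, the order $\le$, the maximum $\vee$, and the minimum $\wedge$ are taken componentwise.

The objective $f\colon[B]^I\to\mathbb R_+$ is given by a value oracle. It is *monotone*, so $f(u)\le f(v)$ whenever $u\le v$. It is also *lattice-submodular*, so $f(u)+f(v)\ge f(u\wedge v)+f(u\vee v)$ for all $u,v$. It follows that

$$f(u\vee j\chi_i)-f(u)\ \ge\ f(v\vee j\chi_i)-f(v)\qquad(u\le v,\ i\in I,\ j\in[B]).\tag{1}$$

Indeed, the maximum of $u\vee j\chi_i$ and $v$ is $v\vee j\chi_i$, and their minimum is at least $u$. We assume $f(0)=0$, since a ratio for $f-f(0)$ implies the same ratio for $f$.

The items have independent random states $\theta(i)\in\{1,\dots,B\}$, with known probabilities $p_i(j)=\Pr[\theta(i)=j]$. In state $j$, item $i$ costs $c_i(j)\in\mathbb Z_+$. The budget is $C\in\mathbb Z_+$. For $R\subseteq I$, the vector $\theta_R$ agrees with $\theta$ on $R$ and is zero elsewhere.

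**Assumption 1.** *Every item $i$ satisfies $c_i(1)\le\dots\le c_i(B)\le C$.*

**Adaptive policy.** A policy chooses distinct items one by one, irrevocably, and learns the state of an item only by choosing it. Its decisions may use earlier observations and private randomness. We call the total cost paid so far the *time*. Thus an item $i$ chosen at time $t$ occupies the interval $[t,t+c_i(\theta(i)))$. The model forbids any choice that could exceed the budget.

**Assumption 2.** *A policy may choose item $i$ only at a time $t\le C-c_i(B)$.*

The value of a policy $\pi$ is $f_{\rm avg}(\pi)=\mathbb E[f(\theta_A)]$, where $A$ is the random set of items it chooses. The problem is to find a policy of maximum value.

## 4 Pre-processing Phase

The first phase computes a schedule without observing any state.

### 4.1 Gains and Prices

Let $\theta'$ be an independent copy of $\theta$. The *gain* of an item $i$ with respect to $R\subseteq I$ is

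$$\Delta(i\mid R)=\mathbb E\big[f(\theta'_R\vee\theta(i)\chi_i)-f(\theta'_R)\big].$$

It is nonnegative, and by (1) it does not increase as $R$ grows. The copy $\theta'$ matters only when $i\in R$, since

$$\Delta(i\mid R)=\mathbb E\big[f(\theta_{R\cup\{i\}})-f(\theta_R)\big]\qquad(i\notin R).\tag{2}$$

Each scheduled item $k$ will receive a time $t_k$ and a weight $w_k\ge0$, which never change afterward. For a set $R$ of scheduled items, the *price* of item $i$ at time $t$ is

$$\rho(i,t\mid R)=\sum_{k\in R}w_k\Pr\big[t\le t_k<t+c_i(\theta(i))\big].\tag{3}$$

This is the expected weight in $R$ that the interval of $i$ covers if it starts at $t$. It does not decrease as $R$ grows.

### 4.2 Backward Sweep

**Algorithm 1** Pre-processing

> $S\leftarrow$ empty stack
>
> **for** $t=C,C-1,\dots,0$ **do**
>
> &emsp;**for** each $i\in I\setminus S$ with $t\le C-c_i(B)$, in any order, **do**
>
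> &emsp;&emsp;**if** $\Delta(i\mid S)\ge\rho(i,t\mid S)$ **then** set $t_i\leftarrow t$ and $w_i\leftarrow\Delta(i\mid S)$, and push $i$ onto $S$

From now on, $S$ denotes the final stack and $W=\sum_{i\in S}w_i$. For $i\in S$, let $S_i$ be the set of items below $i$ in the stack. Then $w_i=\Delta(i\mid S_i)$, and $t_i\le t_k$ for every $k\in S_i$.

**Lemma 1.** *The stack has the following properties.*

(i) $\mathbb E[f(\theta_S)]=W$.

(ii) *If $i\in S$, then $\rho(i,t_i\mid S_i)\le w_i$ and $\Delta(i\mid S)\le w_i$.*

(iii) *If $i\notin S$, then $\Delta(i\mid S)\le\rho(i,t\mid S)$ for every $t\in[C-c_i(B)]$.*

*Proof.* By (2), the sum of the weights telescopes, which gives (i). In (ii), the first inequality is the test that $i$ passed, and the second follows from $S_i\subseteq S$. In (iii), item $i$ failed the test in round $t$. Later pushes can only lower its gain and raise its price at $t$. □

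## 5 Selection Phase

### 5.1 Proposed Policy

Our policy $\pi$ reads the stack from top to bottom. **It chooses item $i$ if the current time is at most $t_i$, and skips it otherwise.** This respects Assumption 2 because $t_i\le C-c_i(B)$.

**Theorem 1.** *Every adaptive policy $\pi^*$ satisfies $f_{\rm avg}(\pi)\ge f_{\rm avg}(\pi^*)/6$.*

In Section 5.2 we derive the following form, which does not need exact gains.

**Corollary 1.** *For every $\epsilon\in(0,1/6)$, there is a randomized policy that runs in time polynomial in the input size and $1/\epsilon$, and whose value is at least $(1/6-\epsilon)f_{\rm avg}(\pi^*)$ for every adaptive policy $\pi^*$.*

Taking $\epsilon=1/18$ gives the ratio $1/9>(1-1/\sqrt[4]{e})/2$, and hence the theorem of Fukunaga et al.

We prove Theorem 1 by comparing both policies with $W$.

**Lemma 2.** $f_{\rm avg}(\pi)\ge W/2$.

*Proof.* Let $A$ be the set chosen by $\pi$, and let $a_i=\Pr[i\in A]$. The event $i\in A$ is determined by the states of the items above $i$ in the stack. It is therefore independent of $\theta_{S_i\cup\{i\}}$.

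Add the members of $A$ from the bottom of the stack upward. When $i$ is added, the items already present form a subset of $S_i$, so (1) gives

$$f(\theta_A)\ \ge\ \sum_{i\in A}\big(f(\theta_{S_i\cup\{i\}})-f(\theta_{S_i})\big).$$

Taking expectations, and using independence and (2), we obtain

$$f_{\rm avg}(\pi)\ \ge\ \sum_{i\in S}a_i\,\Delta(i\mid S_i)\ =\ \sum_{i\in S}a_iw_i.\tag{4}$$

Now suppose that $k\in S$ is skipped. The time at its turn exceeds $t_k\ge0$, so some item has already been chosen. Let $i$ be the most recent one. Then $k\in S_i$. Since $i$ was chosen no later than time $t_i$, we have $t_i\le t_k<t_i+c_i(\theta(i))$. Writing $\mathbb I$ for the indicator of an event, we conclude that

$$\sum_{k\in S\setminus A}w_k\ \le\ \sum_{i\in A}\ \sum_{k\in S_i}w_k\,\mathbb I\big[t_i\le t_k<t_i+c_i(\theta(i))\big].$$

Taking expectations, and using independence and Lemma 1(ii), we obtain

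$$W-\sum_{i\in S}a_iw_i\ \le\ \sum_{i\in S}a_i\,\rho(i,t_i\mid S_i)\ \le\ \sum_{i\in S}a_iw_i.\tag{5}$$

Thus $\sum_{i\in S}a_iw_i\ge W/2$, and (4) finishes the proof. □

**Lemma 3.** *Every adaptive policy $\pi^*$ satisfies $f_{\rm avg}(\pi^*)\le3W$.*

*Proof.* Run $\pi^*$ on $\theta$, independently of $\theta'$, and let $O$ be the set it chooses. For $t\in[C-c_i(B)]$, let $x(i,t)$ be the probability that it chooses $i$ at time $t$. This event is independent of the pair $(\theta(i),\theta')$, because the policy does not see $\theta(i)$ before choosing $i$. By Assumption 2, $\sum_tx(i,t)=\Pr[i\in O]\le1$.

By monotonicity and repeated use of (1),

$$f(\theta_O)\ \le\ f(\theta'_S\vee\theta_O)\ \le\ f(\theta'_S)+\sum_{i\in O}\big(f(\theta'_S\vee\theta(i)\chi_i)-f(\theta'_S)\big).$$

Taking expectations and applying the three parts of Lemma 1 gives

$$\begin{aligned}
f_{\rm avg}(\pi^*)&\le\mathbb E[f(\theta_S)]+\sum_{i\in I}\sum_tx(i,t)\,\Delta(i\mid S)\\
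&\le W+\sum_{i\in S}w_i+\sum_{i\notin S}\sum_tx(i,t)\,\rho(i,t\mid S).
\end{aligned}\tag{6}$$

It remains to bound the last term by $W$. For each $k\in S$, we have

$$\sum_{i\in I}\sum_tx(i,t)\Pr\big[t\le t_k<t+c_i(\theta(i))\big]\ \le\ 1.\tag{7}$$

Indeed, by independence the left-hand side is the expected number of items of $O$ whose intervals contain $t_k$, and the intervals of the items of $O$ are disjoint. Multiplying (7) by $w_k$ and summing over $k\in S$ gives $\sum_{i\in I}\sum_tx(i,t)\rho(i,t\mid S)\le W$, by (3). □

*Proof of Theorem 1.* Lemmas 2 and 3 give $f_{\rm avg}(\pi)\ge W/2\ge f_{\rm avg}(\pi^*)/6$. □

Fukunaga et al. asked whether their assumptions are necessary. The proof above never uses that costs increase with the state. It holds for arbitrary costs in $[C]$ once $c_i(B)$ is replaced by $\max_jc_i(j)$ throughout, including in Assumption 2.

### 5.2 Polynomial-Time Implementation

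*Proof of Corollary 1.* Let $\mathrm{OPT}$ be the optimal value, which we may assume is positive. We estimate the gains by sampling, and we omit the rounds in which nothing is pushed.

**Estimating the gains.** At the start and after each push, let $R$ be the current stack. For every $i\notin R$, estimate $\Delta(i\mid R)$ by averaging $N$ fresh independent samples of

$$\sum_{j=1}^Bp_i(j)\big(f(\theta'_R\vee j\chi_i)-f(\theta'_R)\big).$$

Until the next push, Algorithm 1 uses these estimates both in its test and as weights. By monotonicity and (1), each sample lies in $[0,\Delta(i\mid\emptyset)]$. Moreover, $\Delta(i\mid\emptyset)\le\mathrm{OPT}$, since choosing $i$ alone is a feasible policy.

Hoeffding's inequality (Hoeffding 1963) states that the average of $N$ independent random variables in $[0,M]$ differs from its mean by more than $\eta$ with probability at most $2\exp(-2N\eta^2/M^2)$. Take

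$$M=\mathrm{OPT},\qquad\eta=\frac{\epsilon\,\mathrm{OPT}}{2n},\qquad N=\left\lceil\frac{2n^2}{\epsilon^2}\ln\frac{2n^2}{\epsilon}\right\rceil.$$

Conditioned on all earlier samples, each estimate has error greater than $\eta$ with probability at most $\epsilon/n^2$. There are at most $n^2$ estimates. So with probability at least $1-\epsilon$, all errors are at most $\eta$.

Fix such an outcome of the sampling, and let $W$ again be the sum of the weights. In Lemma 1, part (i) now holds up to $n\eta$. The inequality $\rho(i,t_i\mid S_i)\le w_i$ still holds exactly, and the two bounds on $\Delta(i\mid S)$ hold up to $\eta$. Hence (4) loses at most $n\eta$, (6) loses at most $2n\eta$, and (5) and (7) are unchanged. Therefore

$$f_{\rm avg}(\pi)\ \ge\ \frac W2-n\eta\ \ge\ \frac{\mathrm{OPT}-2n\eta}{6}-n\eta\ =\ \Big(\frac16-\frac{2\epsilon}3\Big)\mathrm{OPT}.$$

Averaged over the sampling, the value is at least $(1-\epsilon)(1/6-2\epsilon/3)\mathrm{OPT}\ge(1/6-\epsilon)\mathrm{OPT}$.

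**Omitting idle rounds.** The algorithm so far is pseudo-polynomial, which already suffices for the original theorem. To make it polynomial, suppose that round $t$ has just ended with stack $R$. Every $k\in R$ has $t_k\ge t$, so for $s<t$ we have

$$\rho(i,s\mid R)=\sum_{k\in R}w_k\Pr\big[t_k<s+c_i(\theta(i))\big].$$

This is non-decreasing in $s$, while the estimated gain does not depend on $s$. For each $i\notin R$, binary search therefore finds the largest $s$ with $0\le s\le\min\{t-1,C-c_i(B)\}$ at which $i$ passes the test against $R$, if there is one. We jump to the largest of these times, and stop if there is none.

The omitted rounds would have pushed nothing, so the output is unchanged. Every executed round after the first pushes an item, so there are at most $n+1$ of them. In total we make $O(n^2\log(C+2))$ tests, each taking $O(nB)$ arithmetic operations, and $O(n^2NB)$ oracle calls. □

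## 6 Conclusion

We proved the approximation theorem of Fukunaga et al. with a better constant and a polynomial running time, by comparing both our policy and the optimal one with the total weight of a single stack. Building the stack backward in time lets independence do the work previously done by contention resolution and the FKG inequality. We do not know whether an equally short argument reaches the ratio of Yang et al. (2022).
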